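\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ed}{\stackrel{\mathcal{D}}{=}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\title{Does the midrange characterise the logistic law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\blfootnote{{\em MSC 2020 subject classifications.} Primary 62E10 Secondary 62G10, 62G30}
\blfootnote{{\em Key words and phrases} Logistic distribution; characterisation; midrange; sample median; log-periodic tails; goodness-of-fit}

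\begin{abstract}
In a logistic sample of size three, the median and the midrange have the same distribution. We determine all laws with this property, without assuming continuity, symmetry or moments. The property does not characterise the logistic family. Its solutions form an infinite-dimensional family, which we parametrise explicitly by log-periodic oscillations of the tails. The logistic laws are the only non-degenerate solutions whose two tails have a decay rate, and the only ones that also satisfy a companion identity for samples of size four. The latter result yields a goodness-of-fit test for the composite logistic hypothesis that uses no parameter estimates and is consistent against every non-degenerate alternative.
\end{abstract}

\section{Introduction}\label{sec:intro}
Introduced as a growth curve, the logistic distribution is now a standard model in binary regression and in the analysis of log-lifetimes, see \citet{JKB}, chapter 23. Most of its known characterisations by order statistics involve an added independent Laplace or exponential variable, see \citet{GM}, \citet{LH} and \citet{HL}. This auxiliary variable fixes the scale.

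The same limitation appears in goodness-of-fit tests built on characterisations. The test of \citet{NR} needs a known scale, and that of \citet{MO} needs a known centre. \citet{AES} treat the full location-scale family by applying a Stein characterisation of the standard logistic law to estimated residuals, and they obtain consistency against alternatives with a finite second moment. This raises the question whether the family can be recognised from an identity in which no parameter occurs.

There is a classical candidate. Let $X,X_1,X_2,\ldots$ be independent and identically distributed (iid.) real random variables, and let $X_{1:m}\le\ldots\le X_{m:m}$ be the order statistics of $X_1,\ldots,X_m$. Denote by $\mathrm{L}(\mu,\sigma)$ the law with distribution function $(1+e^{-(x-\mu)/\sigma})^{-1}$, and put $\mathcal{L}=\{\mathrm{L}(\mu,\sigma):\mu\in\R,\sigma>0\}$. By the work of \citet{GR} on the logistic midrange, each law in $\mathcal{L}$ satisfies
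\begin{equation}\label{eq:3}
\frac{X_{1:3}+X_{3:3}}{2}\ed X_{2:3},
\end{equation}
where $\ed$ is equality in distribution, as well as
\begin{equation}\label{eq:4}
X_{1:4}+X_{4:4}\ed X_{2:3}+X_4 .
\end{equation}
Appendix \ref{app:id} contains a short verification. The question whether \eqref{eq:3} characterises $\mathcal{L}$ is not ours (to the best of our recollection it was raised by B.~C.~Arnold). We know of no earlier answer, even for symmetric densities. We answer it by finding all laws that satisfy \eqref{eq:3}.

Call a non-degenerate law satisfying \eqref{eq:3} a \textit{solution}. Call a function $\psi:[0,\infty)\to[0,\infty)$ a \textit{profile} if it is not identically zero and
\begin{equation}\label{eq:profile}
\psi(2x)=2\psi(x),\qquad \psi(x)\le\psi(x+y)\le\psi(x)+2\psi(y),\qquad x,y\ge0 .
\end{equation}

\begin{theorem}\label{thm:class}
\begin{enumerate}
\item[(a)] Every solution has a positive continuous density on $\R$, and there are profiles $\psi_-$ and $\psi_+$ such that, as $x\to\infty$,
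\begin{equation}\label{eq:tails}
-\log\PP(X<-x)=\psi_-(x)+o(x),\qquad -\log\PP(X>x)=\psi_+(x)+o(x).
\end{equation}
\item[(b)] Two solutions have the same pair $(\psi_-,\psi_+)$ if, and only if, they are translates of each other.
\item[(c)] For any two profiles $\chi$ and $\psi$ there is exactly one $\theta>0$ for which a solution with $\psi_-=\chi$ and $\psi_+=\psi(\theta\,\cdot)$ exists. If $\chi=\psi$, then $\theta=1$ and the solution is symmetric.
\end{enumerate}
\end{theorem}

In particular, the solutions that are symmetric about $0$ correspond one-to-one to the profiles. The law $\mathrm{L}(0,\sigma)$ has profile $x/\sigma$. By Lemma \ref{lem:prof} below,
\begin{equation}\label{eq:example}
\psi(x)=x\big(1+\eta\sin(2\pi\log_2x)\big),\qquad 0<|\eta|\le1/12,
\end{equation}
is also a profile, and for small $\eta$ any Lipschitz function of period $2\pi$ may replace the sine. Hence \textit{\eqref{eq:3} does not characterise the logistic family}. By (c), it does not even do so if one tail is required to have a linear profile. The next result shows what has to be added.

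\begin{theorem}\label{thm:char}
For a non-degenerate law $\PP^X$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\PP^X\in\mathcal{L}$.
\item[(ii)] \eqref{eq:3} holds, and $x^{-1}\log\PP(X>x)$ and $x^{-1}\log\PP(X<-x)$ have limits in $[-\infty,0]$ as $x\to\infty$.
\item[(iii)] \eqref{eq:3} and \eqref{eq:4} hold.
\end{enumerate}
\end{theorem}

The limits in (ii) are not assumed to be equal, finite or non-zero. They exist, for instance, for all log-concave densities and for all laws with regularly varying tails.

Statement (iii) has no side condition, and it suggests a test of $H_0:\PP^X\in\mathcal{L}$ based on $X_1,\ldots,X_n$. Let $H_{n,3}(t)$ and $H_{n,4}(t)$, $t\in\R$, be the $U$-statistics obtained by averaging
\[
\mathbf{1}\{2X_{2:3}\le t\}-\mathbf{1}\{X_{1:3}+X_{3:3}\le t\}\quad\mbox{and}\quad
\mathbf{1}\{X_{2:3}+X_4\le t\}-\mathbf{1}\{X_{1:4}+X_{4:4}\le t\}
\]
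over all ordered triples and quadruples of distinct indices, respectively. We reject $H_0$ for large values of
\[
T_n=\sqrt n\,\big(\|H_{n,3}\|_\infty+\|H_{n,4}\|_\infty\big).
\]
This statistic is unchanged by the maps $x\mapsto bx+c$, $b>0$. Its null distribution is therefore free of $\mu$ and $\sigma$ for every $n\ge4$.

Log-periodic solutions are familiar from L\'evy's semistable laws and from the smoothing transformation, see \citet{DL}. Those equations are handled with Fourier or Laplace transforms, whereas the two summands in \eqref{eq:3} are dependent. We rely on monotonicity instead, an idea that was developed for characterisation problems by \citet{KKM}. Our comparison argument borrows the sliding method, see \citet{BN}, and the Phragm\'en--Lindel\"of device of perturbing a solution at infinity.

The paper proceeds as follows. Section \ref{sec:tails} determines the tails of a solution. Sections \ref{sec:unique} and \ref{sec:exist} establish uniqueness and existence, which completes the proof of Theorem \ref{thm:class}. Theorem \ref{thm:char} is proved in Section \ref{sec:char}, and the test is studied in Section \ref{sec:test}. Section \ref{sec:concl} lists open questions.

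\section{Tail behaviour of solutions}\label{sec:tails}
Throughout, $F$ is the distribution function of $X$, $S=1-F$ and $\varphi=-\log S$. We identify a law with its survival function $S$. The letter $C$ denotes constants that may change from line to line. They may depend on the solution at hand, but not on $x$, $\delta$ or $\eps$. Both \eqref{eq:3} and \eqref{eq:4} are preserved by the reflection $X\mapsto-X$, so each statement on right tails has a counterpart for left tails.

Write $(A,M,B)=(X_{1:3},X_{2:3},X_{3:3})$ and $Y=\min(X_2,X_3)$, and put
\[
R_S(x)=\PP(A+B>2x),\qquad G(t)=\PP(X_1+Y>t),\qquad \beta(u)=3u^2-2u^3 .
\]
Then \eqref{eq:3} reads $R_S=\beta(S)$. Note that $S_1\le S_2$ implies $R_{S_1}\le R_{S_2}$. The three numbers $X_i+\min_{j\ne i}X_j$ are $A+B$, $A+M$ and $A+M$. Hence
\begin{equation}\label{eq:count}
G(2x)\le R_S(x)=3G(2x)-2\PP(A+M>2x).
\end{equation}
Since $u^2\le\beta(u)\le3u^2$ on $[0,1]$, every solution satisfies
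\begin{equation}\label{eq:G}
G(2x)/3\le S(x)^2\le3G(2x),\qquad x\in\R .
\end{equation}

\begin{lemma}\label{lem:prof}
Let $\psi$ be a profile and $\lambda=\lambda_\psi=\inf_{x>0}\psi(x)/x$. Then $\lambda>0$, $\psi$ is $2\lambda$-Lipschitz, and $\lambda x\le\psi(x)\le\frac43\lambda x$. Conversely, a non-decreasing $2\lambda$-Lipschitz function with $\psi(2x)=2\psi(x)$ and $\psi(x)\ge\lambda x$, where $\lambda>0$, is a profile.
\end{lemma}
\begin{proof}
Monotonicity and $\psi(2x)=2\psi(x)$ give $\psi(1)>0$ and $\lambda\ge\psi(1)/2$. Covering $[x,x+h]$ by steps of length $2^{-k}y$ and letting $k\to\infty$, we get $\psi(x+h)-\psi(x)\le2h\psi(y)/y$ for each $y>0$. So $\psi$ is $2\lambda$-Lipschitz, and $\psi(y_0)=\lambda y_0$ for some $y_0\in[1,2]$. On $[y_0,2y_0]$ we have $\psi(x)\le\min(2\lambda x-\lambda y_0,2\lambda y_0)\le\frac43\lambda x$, and this bound extends to all $x$ by scaling. The converse is immediate.
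\end{proof}

\begin{lemma}\label{lem:tails}
Every solution has support $\R$ and satisfies \eqref{eq:tails} for a unique pair of profiles. Moreover, $\varphi\le\psi_++C$ on $[0,\infty)$.
\end{lemma}
\begin{proof}
Let $z\le\infty$ be the right endpoint of the support. If $z$ were an atom of mass $p\in(0,1)$, then \eqref{eq:3} would give $p^3=\beta(p)$, which is false. So $X<z$ almost surely.

Suppose that $h(s)=\sup_xe^{sx}S(x)$ is finite for all $s>0$. Choose $x$ with $e^{sx}S(x)\ge h(s)/2$. By \eqref{eq:G},
\[
S(x)^2\le6\int S(2x-a)S(a-)\dd F(a)\le24\,S(x)^2\int\frac{e^{sa}S(a-)}{h(s)}\dd F(a).
\]
The last integrand is at most $1$. For $a<z$ it tends to $0$ as $s\to\infty$, because $h(s)\ge e^{sa'}S(a')$ for $a<a'<z$. Dominated convergence gives a contradiction. Hence $h(s)=\infty$ for some $s>0$. This means that $S>0$ everywhere and that $\varphi(x)\le sx$ along a sequence tending to infinity.

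By reflection the support is also unbounded below. The median has the same support as $X$, so by \eqref{eq:3} this closed set contains the midpoint of any two of its points. It therefore equals $\R$.

From $G(u+y)\ge S(u)S(y)^2$ and \eqref{eq:G} we obtain
\begin{equation}\label{eq:sub}
2\varphi\big((u+y)/2\big)\le\varphi(u)+2\varphi(y)+\log3 .
\end{equation}
Put $C_0=2\varphi(0)+\log 3$. Taking $y=0$ shows that, for $x\ge0$, the sequence $2^{-k}(\varphi(2^kx)-C_0)$ increases to a limit $\psi_+(x)\ge\varphi(x)-C_0$. Monotonicity of $\varphi$ and the sequence found above give $\psi_+(x)\le2sx$. By \eqref{eq:sub}, $\psi_+$ is a profile. As the functions are monotone and the limit is continuous, the convergence is uniform on $[1,2]$, and \eqref{eq:tails} follows. Conversely, \eqref{eq:tails} forces $\psi_+(x)=\lim2^{-k}\varphi(2^kx)$.
\end{proof}

Profiles are Lipschitz, so translating a solution does not change $\psi_\pm$. With $\lambda=\lambda_{\psi_+}$, the two lemmas give
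\begin{equation}\label{eq:lin}
0.96\lambda x-C\le\varphi(x)\le1.35\lambda x+C,\qquad x\ge0 .
\end{equation}
Thus $\E e^{0.95\lambda X}\le C$, and Markov's inequality yields
\begin{equation}\label{eq:rare}
\PP(X_1+X_2+X_3>2.9x)\le Ce^{-2.75\lambda x}\le Ce^{-\lambda x/20}S(x)^2,\qquad x\ge0 .
\end{equation}
The event in \eqref{eq:rare} contains $\{A+M>2x\}$. The next lemma, proved in Appendix \ref{app:reg}, completes the proof of Theorem \ref{thm:class}(a).

\begin{lemma}\label{lem:reg}
Every solution has a positive continuous density $f$, and $f\le CS$ on $[0,\infty)$.
\end{lemma}

\section{A comparison principle and uniqueness}\label{sec:unique}
We slide one survival function until it touches another, and show that touching forces equality.

\begin{lemma}\label{lem:slide}
Let $U$ and $V$ be survival functions, with $U$ continuous and $0<U<1$. Suppose that, for each $c\in\R$, $V(x+c)<U(x)$ for all large $|x|$. Then there are $c$ and $x$ such that $V(\cdot+c)\le U$ and $V((x+c)-)=U(x)$.
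\end{lemma}
\begin{proof}
The inequality $V(\cdot+c)\le U$ holds for large $c$ and fails for large $-c$. By right-continuity there is a least $c$ for which it holds. Choose $x_k$ with $V(x_k+c-1/k)>U(x_k)$. By the hypothesis for $c-1$ these points are bounded, and any limit point $x$ will do.
\end{proof}

\begin{lemma}\label{lem:touch}
Let $S_2$ be a solution, and let $S_1\le S_2$ be a survival function with $R_{S_1}\ge\beta(S_1)$. If $S_1(x-)=S_2(x)$ for some $x$, then $S_1=S_2$.
\end{lemma}
\begin{proof}
Let the sample come from $S_2$. The non-decreasing map $h=F_1^{-1}\circ F_2$ turns it into a sample from $S_1$, and $h(y)\le y$. If $S_1\ne S_2$, then $h(y_0)=y_0-2\delta$ for some $y_0$ and $\delta>0$, so that $h(y)\le y-\delta$ on $I=(y_0-\delta,y_0)$. Since $S_2$ has a positive density, with positive probability $2x<A+B<2x+\delta$ and one of $A,B$ lies in $I$. On this event $h(A)+h(B)<2x$. Therefore
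\[
R_{S_1}(x-)=\PP\big(h(A)+h(B)\ge2x\big)<\PP(A+B\ge2x)=\beta(S_2(x))=\beta(S_1(x-)),
\]
which contradicts $R_{S_1}\ge\beta(S_1)$.
\end{proof}

Two solutions with the same profiles might touch only at infinity. To rule this out, we thicken a tail in such a way that \eqref{eq:3} becomes a strict inequality far out.

\begin{lemma}\label{lem:pert}
Let $S$ be a solution. There are continuous survival functions $S_\eps$, $0<\eps\le1/20$, with values in $(0,1)$, and a number $x_0>0$ not depending on $\eps$, such that
\begin{enumerate}
\item[(i)] $S_\eps\ge S$ and $1-S_\eps\ge(1-C\eps)(1-S)$;
\item[(ii)] $\liminf_{x\to\infty}x^{-1}\log(S_\eps(x)/S(x))>0$;
\item[(iii)] $R_{S_\eps}(x)\le e^{-\eps\sqrt x/2}\beta(S_\eps(x))$ for $x\ge x_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda=\lambda_{\psi_+}$, $\kappa=\lambda/2$ and $x^+=\max(x,0)$. Define
\[
\ell(x)=\min\big\{\varphi(x),\max\big(\varphi(0),\kappa x^+-\sqrt{x^+}\big)\big\},\qquad
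\varphi_\eps=(1-\eps)\varphi+\eps\ell,\qquad S_\eps=e^{-\varphi_\eps}.
\]
The function $\ell$ is non-decreasing and locally Lipschitz. It satisfies $0\le\ell\le\varphi$, it equals $\varphi$ on $(-\infty,0]$, and it differs from $\kappa x^+-\sqrt{x^+}$ by a bounded function. With $w=\varphi-\ell$ we have $S_\eps=Se^{\eps w}$, which gives (ii). Furthermore, $0\le S_\eps-S\le\eps\varphi e^{-\varphi/2}\le\eps$, and the difference vanishes on $(-\infty,0]$. This gives (i).

To prove (iii), fix $x\ge2$. Let $\PP_\eps$ and $\E_\eps$ refer to sampling from $S_\eps$, and put
\[
E=\{A+B>2x\},\qquad \gamma(\eps)=-\log\PP_\eps(E).
\]
The bounds \eqref{eq:lin} hold for $\varphi_\eps$ uniformly in $\eps\in[0,1/20]$, and $\PP_\eps(E)\ge\PP_0(E)\ge S(x)^2$. As in \eqref{eq:rare}, it follows that
\begin{equation}\label{eq:exc}
\gamma(\eps)\le Cx,\qquad \PP_\eps(A+M>2x\mid E)\le Ce^{-\lambda x/20}.
\end{equation}

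\textit{Step 1: the derivative of $\gamma$.} For each $i$ we have $E=\{X_i>\tau_i\}$, where $\tau_i$ depends only on the other two observations. If their sum is at most $2x$, then $\tau_i$ is $2x$ minus their minimum. Otherwise it is $2x$ minus their maximum. As in the Margulis--Russo formula, we vary the parameter in one coordinate at a time. The $i$th partial derivative of $\PP_\eps(E)$ is $\E_\eps[w(\tau_i)S_\eps(\tau_i)]=\E_\eps[w(\tau_i)\mathbf 1_E]$. The partial derivatives are continuous in the three parameters, since $wS_\eps$ is uniformly bounded and the laws $S_\eps$ are continuous in total variation by Scheff\'e's lemma. As $(1-\eps)w=\varphi_\eps-\ell$, we get
\begin{equation}\label{eq:der}
-(1-\eps)\gamma'(\eps)=\E_\eps\Big[\sum_{i=1}^3\varphi_\eps(\tau_i)\Bigm|E\Big]-\E_\eps\Big[\sum_{i=1}^3\ell(\tau_i)\Bigm|E\Big].
\end{equation}

\textit{Step 2: the first term.} On $E$ the first sum is at most $\Gamma=\sum_i\varphi_\eps(X_i)$, which is a sum of three independent standard exponential variables. For $s=1-1/x$, Jensen's inequality gives
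\[
s\,\E_\eps[\Gamma\mid E]\le\log\big(\E_\eps[e^{s\Gamma}]/\PP_\eps(E)\big)=\gamma(\eps)+3\log x .
\]
By \eqref{eq:exc}, the first term in \eqref{eq:der} is at most $\gamma(\eps)+3\log x+C$.

\textit{Step 3: the second term.} Put $Q=(2x-B)^+$, so that $Q\le x$ on $E$. On $E\cap\{A+M\le2x\}$ the three thresholds are $2x-A$, $2x-B$ and $2x-B$. We have
\[
\ell(2x-A)\ge\ell(2x-A^+)\ge\kappa(2x-A^+)-\sqrt{2x}-C,\qquad 2\ell(2x-B)\ge\tfrac32\kappa Q-C .
\]
On the rest of $E$ we use $\ell\ge0$, which by \eqref{eq:exc} costs at most $Cxe^{-\lambda x/20}$. Hence
\[
\E_\eps\Big[\sum_{i=1}^3\ell(\tau_i)\Bigm|E\Big]\ge2\kappa x-\sqrt{2x}+\kappa\,\E_\eps\big[\tfrac32Q-A^+\bigm|E\big]-C .
\]
Given $E$ and $B=b$, the other two observations are iid. with the law of $X$ conditioned on $2x-b<X<b$. This law is stochastically smaller than that of $X$ conditioned on $X>q$, where $q=(2x-b)^+$. Since $\E_\eps[\varphi_\eps(X)\mid X>q]=\varphi_\eps(q)+1$, the bounds \eqref{eq:lin} give
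\[
\E_\eps[X\mid X>q]\le\frac{\varphi_\eps(q)+C}{0.96\lambda}\le\tfrac32q+C .
\]
So $\E_\eps[\frac32Q-A^+\mid E]\ge-C$, and the second term in \eqref{eq:der} is at least $2\kappa x-\sqrt{2x}-C$.

\textit{Step 4: integration.} We have shown $-(1-\eps)\gamma'\le\gamma-L$ with $L=2\kappa x-\sqrt{2x}-3\log x-C$. Thus $(\gamma(\eps)-L)/(1-\eps)$ is non-decreasing, and
\[
\gamma(\eps)\ge(1-\eps)\gamma(0)+\eps L .
\]
Since $S$ is a solution, $\gamma(0)=2\varphi(x)-\log(3-2S(x))$. Together with $S_\eps-S\le\eps$ this gives
\[
-\log\beta(S_\eps(x))=2\varphi_\eps(x)-\log(3-2S_\eps(x))\le(1-\eps)\gamma(0)+2\eps\ell(x)+2\eps .
\]
Subtracting, we find $\gamma(\eps)+\log\beta(S_\eps(x))\ge\eps\big((2-\sqrt2)\sqrt x-3\log x-C\big)$. As $2-\sqrt2>1/2$, (iii) follows.
\end{proof}

\begin{theorem}\label{thm:comp}
Let $S_1$ and $S_2$ be solutions whose profiles satisfy $\psi_{1,+}\ge\psi_{2,+}$ and $\psi_{1,-}\le\psi_{2,-}$. Then $S_1$ is a translate of $S_2$.
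\end{theorem}
\begin{proof}
Let $\eps$ be small. Let $U_\eps$ arise from $S_2$ by Lemma \ref{lem:pert}, and let $V_\eps$ arise from $S_1$ by the reflected lemma, which thickens the left tail. Then $(1-C\eps)S_1\le V_\eps\le S_1$. So a variable with law $V_\eps$ stochastically dominates one that is drawn from $S_1$ with probability $1-C\eps$ and equals $-\infty$ otherwise. This gives $R_{V_\eps}\ge(1-C\eps)^3R_{S_1}$, and hence the first of the inequalities
\begin{equation}\label{eq:almost}
R_{V_\eps}\ge(1-C\eps)^3\beta(V_\eps),\qquad 1-R_{U_\eps}\ge(1-C\eps)^3\big(1-\beta(U_\eps)\big).
\end{equation}
The second follows by reflection.

By the ordering of the profiles and Lemma \ref{lem:pert}(i) and (ii), Lemma \ref{lem:slide} applies to $U_\eps$ and $V_\eps$. We obtain $c_\eps$, $x_\eps$ and $y_\eps=x_\eps+c_\eps$ with
\[
V_\eps(\cdot+c_\eps)\le U_\eps,\qquad V_\eps(y_\eps)=U_\eps(x_\eps).
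\]
In particular $R_{V_\eps}(y_\eps)\le R_{U_\eps}(x_\eps)$. If $x_\eps\ge x_0$, then \eqref{eq:almost} and Lemma \ref{lem:pert}(iii) imply $(1-C\eps)^3\le\exp(-\eps\sqrt{x_\eps}/2)$. Hence $x_\eps\le C_1$ for a constant $C_1$ not depending on $\eps$, and by reflection $y_\eps\ge-C_1$. It follows that
\[
S_2(x_\eps)\le U_\eps(x_\eps)=V_\eps(y_\eps)\le S_1(-C_1)<1,
\]
and likewise $S_1(y_\eps)\ge S_2(C_1)>0$. So $x_\eps$ and $y_\eps$ are bounded. As $\eps\to0$ we have $U_\eps\to S_2$ and $V_\eps\to S_1$ uniformly. Along a subsequence we obtain $S_1(\cdot+c)\le S_2$ with equality at some point, and Lemma \ref{lem:touch} finishes the proof.
\end{proof}

Theorem \ref{thm:comp} contains Theorem \ref{thm:class}(b). It also gives the uniqueness of $\theta$ in (c). Indeed, solutions belonging to $\theta$ and $\theta'$ have ordered profiles, so they are translates, and $\theta\lambda_\psi=\theta'\lambda_\psi$. If $\chi=\psi$, the same argument applies to a solution and its reflection. It shows that $\theta=1$ and that the solution is symmetric.

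\section{Existence of solutions with prescribed tails}\label{sec:exist}
We first construct an upper barrier. Some care is needed because the Lipschitz bound of Lemma \ref{lem:prof} may be attained, and because a profile may be constant on intervals.

\begin{lemma}\label{lem:barrier}
Let $\psi$ be a profile. There is a function $b:[0,\infty)\to(0,1/2]$ with
\[
\tfrac1{12}e^{-\psi(x)}\le b(x)\le C(1+\lambda_\psi x)^3e^{-\psi(x)},
\]
where $C$ is an absolute constant, that has the following property. If $S$ is a survival function with $S\le b$ on $[0,\infty)$, then $R_S(x)\le\beta(b(x))$ whenever $b(x)<1/2$.
\end{lemma}
\begin{proof}
By rescaling we may take $\lambda_\psi=1$. All constants in this proof are absolute. Put
\[
g(x)=\psi(x)-x\in[0,x/3],\qquad W(x)=(1+x)(1+g(x))^2e^{-\psi(x)} .
\]
Then $\log W$ is Lipschitz, $W<2$, and $e^{-4x/3}\le W(x)\le(1+x)^3e^{-x}$.

\textit{Step 1: two properties of $W$.} Let $u,y\ge0$ and $u+y=2x$. Since $\psi$ is $2$-Lipschitz,
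\[
D:=\psi(u)+2\psi(y)-\psi(2x)=g(u)+2g(y)+y-2g(x)\ge2g(y)\ge0 .
\]
Both $g(u)$ and $y$ are at most $D+2g(x)$. Therefore
\begin{equation}\label{eq:W}
W(u)W(y)^2\le(1+2x)(1+2g(x))^4(1+D)^8e^{-D}e^{-2\psi(x)}\le\frac{C\,W(x)^2}{1+x}.
\end{equation}
Next let $t,r\ge0$ and $D'=\psi(t+r)-\psi(t)\ge0$. Then $g(t+r)\le g(t)+D'$ and $t+r\le\psi(t+r)\le4t/3+D'$, so $W(t+r)\le CW(t)$. By \eqref{eq:W} with $y=0$, the ratio $W(2x+r)/W(x)^2$ is at most $C/(1+x)$. As $r\to\infty$, it tends to $0$ uniformly for bounded $x$. Hence
\begin{equation}\label{eq:W2}
\sup_{x\ge0}W(2x+r)/W(x)^2\to0\quad\mbox{as }r\to\infty,\mbox{ uniformly in }\psi .
\end{equation}

\textit{Step 2: the far tail.} Suppose that $S\le pW$ on $[0,\infty)$ and $S(-r)\le2p$, where $p,r>0$. Let $x\ge0$ and $m=\lfloor2x\rfloor$. We have $R_S(x)\le3\PP(X_1+Y>2x,X_1\ge Y)$. Splitting the range of $Y$ at $-r,0,1,\ldots,m$ and using \eqref{eq:W} and the Lipschitz property of $\log W$, we get
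\begin{align*}
R_S(x)&\le3\Big(S(2x+r)+S(-r)^2S(2x)+\sum_{j=0}^{m-1}S(j)^2S(2x-j-1)+S(m)^3\Big)\\
&\le3pW(2x+r)+C_1p^3W(x)^2 .
\end{align*}
Let $p_j=2^{-j-1}$. Fix $k\ge2$ such that $p=p_k$ satisfies $C_1p\le1$. By \eqref{eq:W2}, fix $r$ such that $3W(2x+r)\le pW(x)^2$ for all $x\ge0$. Then $R_S\le2p^2W^2\le\beta(pW)$ on $[0,\infty)$, because $pW<1/4$.

\textit{Step 3: a staircase from $1/2$ down to $p$.} For numbers $0=r_0<r_1<\ldots<r_k$ define
\[
b=p_j\mbox{ on }[r_j,r_{j+1}),\quad 0\le j<k,\qquad b(x)=pW(x-r_k)\mbox{ for }x\ge r_k .
\]
We choose the gaps backwards. Take $r_k-r_{k-1}=r$. Step 2, applied to $S(r_k+\cdot)$, gives the required inequality on $[r_k,\infty)$. For $j=k-1,\ldots,1$, the function $b(r_j+\cdot)$ on $[0,\infty)$ depends only on the gaps already chosen and tends to $0$. We take $r_j-r_{j-1}$ so large that $b(2r_j-r_{j-1})\le p_j^2/6$. If $S\le b$ and $x\ge r_j$, then
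\[
R_S(x)\le\PP(A>r_{j-1})+\PP(B>2r_j-r_{j-1})\le8p_j^3+p_j^2/2\le\beta(p_j),
\]
since $p_j\le1/4$. This proves the stated property.

We may still enlarge $r_1$. For $y\ge0$ we have $b(r_1+y)\ge c(1+y)e^{-\psi(y)}$, with $c>0$ independent of $r_1$. This is at least $e^{-\psi(r_1+y)}$ for $y\ge1/c$, and also for $y<1/c$ once $r_1$ is large. The lower bound for $b$ follows. The upper bound holds because $r_k$ is an absolute constant and $\psi$ is $2$-Lipschitz.
\end{proof}

\begin{proof}[Proof of existence in Theorem \ref{thm:class}(c)]
Let $b_\chi$ and $b_\psi$ be the barriers for $\chi$ and $\psi$. For $\theta>0$ let $\mathcal K_\theta$ be the set of laws such that, for all $x\ge0$,
\[
\tfrac1{12}e^{-\chi(x)}\le\PP(X<-x)\le b_\chi(x),\qquad \tfrac1{12}e^{-\psi(\theta x)}\le\PP(X>x)\le b_\psi(\theta x).
\]
This set is not empty: take the lower bounds and put the remaining mass at $0$. It is convex, tight and weakly closed. As a set of survival functions it is thus a compact convex subset of $L^1(e^{-|x|}\dd x)$, where convergence of survival functions is weak convergence of the laws. Dividing the positive values of $X$ by $\theta$ defines a bijection $\sigma_\theta:\mathcal K_1\to\mathcal K_\theta$. Both $\sigma_\theta$ and its inverse are jointly continuous in $\theta$ and the law.

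Define two continuous maps on survival functions by
\[
\Phi S=\beta^{-1}\circ R_S,\qquad
\Pi S=\begin{cases}\max(S,1/2)&\mbox{on }(-\infty,0),\\ \min(S,1/2)&\mbox{on }[0,\infty).\end{cases}
\]
Then $\Pi\Phi$ maps $\mathcal K_\theta$ into itself. The upper bound for the right tail is Lemma \ref{lem:barrier}, rescaled by $\theta$. For the lower bound, $\PP(X\ge0)\ge1/2$ gives
\[
R_S(x)\ge\PP(X_1>2x,Y\ge0)\ge\tfrac1{48}e^{-2\psi(\theta x)}\ge\beta\big(\tfrac1{12}e^{-\psi(\theta x)}\big).
\]
The left tail is treated by reflection.

We now choose $\theta$ so that $\Pi$ has no effect. Put $d(S)=\int(\Phi S-\Pi\Phi S)e^{-|x|}\dd x$. As $\Phi S$ is monotone, the integrand is either non-negative everywhere or non-positive everywhere. Fix $0<\theta_0<\theta_1$ with $\frac43\theta_0\lambda_\psi<\lambda_\chi$ and $\frac43\lambda_\chi<\theta_1\lambda_\psi$, and let $\pi$ be the nearest-point projection of $\R$ onto $[\theta_0,\theta_1]$. By Schauder's theorem the continuous map
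\[
(\tilde S,\theta)\mapsto\Big(\sigma_\theta^{-1}\Pi\Phi\sigma_\theta\tilde S,\ \pi\big(\theta+d(\sigma_\theta\tilde S)\big)\Big)
\]
has a fixed point in $\mathcal K_1\times[\theta_0,\theta_1]$. There, $S=\sigma_\theta\tilde S\in\mathcal K_\theta$ satisfies $\Pi\Phi S=S$.

Suppose that $d(S)>0$. Then $\theta=\theta_1$ and $\Phi S\ge S$, that is, $R_S\ge\beta(S)$. Choose $\kappa$ with $\frac43\lambda_\chi<\kappa<\theta_1\lambda_\psi$. Compared with the solution $\mathrm L(0,1/\kappa)$, the law $S$ has an exponentially lighter right tail and an exponentially heavier left tail. By Lemmas \ref{lem:slide} and \ref{lem:touch} it is a translate of $\mathrm L(0,1/\kappa)$, a contradiction. The case $d(S)<0$ forces $\theta=\theta_0$ and is excluded by reflection.

Hence $d(S)=0$, and by right-continuity $\Phi S=\Pi\Phi S=S$. So $S$ is a solution. It has the required profiles because it lies in $\mathcal K_\theta$.
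\end{proof}

The construction also shows that non-logistic solutions come arbitrarily close to the logistic law. The constant in Lemma \ref{lem:barrier} is absolute, so the centred symmetric solutions with the profiles \eqref{eq:example} are tight. Each weak limit as $\eta\to0$ is a centred symmetric solution with profile $x$, and hence equals $\mathrm L(0,1)$.

\section{Proof of the characterisations}\label{sec:char}
\begin{proof}[Proof of Theorem \ref{thm:char}]
By Appendix \ref{app:id}, (i) implies (ii) and (iii).

Assume (ii). Then $\psi_\pm(x)=\lambda_\pm x$ for some $\lambda_\pm>0$. The solution $\mathrm L(0,1/\lambda_-)$ has the same left profile, and the right profiles of the two laws are ordered. Theorem \ref{thm:comp} gives (i).

Assume (iii). We prove (ii), and by reflection it suffices to show that $\psi=\psi_+$ is linear. Let $\lambda=\lambda_\psi$. In a sample of size four, the numbers $X_i+\min_{j\ne i}X_j$ are $X_{1:4}+X_{4:4}$, $X_{1:4}+X_{3:4}$, and twice $X_{1:4}+X_{2:4}$. For fixed $i$ this variable has density $f*(3S^2f)$, while $X_{2:3}+X_4$ has density $f*(6FSf)$. So \eqref{eq:4} gives
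\[
f*k=\rho,\qquad k=6fS(2S-F),
\]
where $\rho\ge0$ is the density of $X_{1:4}+X_{3:4}$ plus twice that of $X_{1:4}+X_{2:4}$.

Both of these sums are at most $(X_1+\ldots+X_4)/2$, so $\int e^{su}\rho(u)\dd u$ is bounded for $0\le s\le\lambda$. By Lemma \ref{lem:reg}, $|k(u)|\le CS(u)^2\le e^{-2\lambda u+o(u)}$ as $u\to\infty$. Moreover $\E e^{\lambda X}=\infty$, since $S\ge e^{-\psi-C}$ by Lemma \ref{lem:tails} and $\psi(x)=\lambda x$ for arbitrarily large $x$. Letting $s\uparrow\lambda$ in
\[
\E[e^{sX}]\int e^{su}k(u)\dd u=\int e^{su}\rho(u)\dd u,
\]
we conclude that $\int e^{\lambda u}k(u)\dd u=0$. The bounded integrable function
\[
K(y)=\int_{-\infty}^ye^{-\lambda(y-u)}k(u)\dd u=-\int_y^\infty e^{-\lambda(y-u)}k(u)\dd u
\]
therefore satisfies $|K(y)|\le e^{-2\lambda y+o(y)}$ as $y\to\infty$. We also have $(f*K)(t)=e^{-\lambda t}\int_{-\infty}^te^{\lambda u}\rho(u)\dd u$. Integration over $(t,\infty)$ gives, for some $c>0$ and all large $t$,
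\[
ce^{-\lambda t}\le\int S(t-y)K(y)\dd y\le e^{-\psi(t)+o(t)} .
\]
For the last inequality we used $S(t-y)\le S(t)$ if $y<0$, $\psi(t-y)+2\lambda y\ge\psi(t)$ if $0\le y\le t$, and $2\lambda t\ge\psi(t)$ if $y>t$. Thus $\psi(t)\le\lambda t+o(t)$. Since $\psi(2t)=2\psi(t)$ and $\psi(t)\ge\lambda t$, it follows that $\psi(t)=\lambda t$.
\end{proof}

\section{Null distribution and consistency of the test}\label{sec:test}
For $m=3,4$ put $H_m(t)=\E H_{n,m}(t)$. Let $h_m(t,x)$ be the conditional expectation, given $X_1=x$, of the symmetrised kernel of $H_{n,m}(t)$.

\begin{theorem}\label{thm:test}
\begin{enumerate}
\item[(a)] Under $H_0$ we have $T_n\cd\|Z_3\|_\infty+\|Z_4\|_\infty$. Here $(Z_3,Z_4)$ is a centred Gaussian process with $\E[Z_l(s)Z_m(t)]=lm\,\E[h_l(s,X)h_m(t,X)]$, computed under $\mathrm L(0,1)$.
\item[(b)] At each level $\alpha\in(0,1)$, the test based on $T_n$ is consistent against every non-degenerate law outside $\mathcal L$.
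\item[(c)] The test based on $\sqrt n\|H_{n,3}\|_\infty$ alone is consistent against a non-degenerate law if, and only if, this law is not one of the solutions in Theorem \ref{thm:class}.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the central limit theorem of \citet{AG}. For a uniformly bounded, measurable VC-subgraph class of kernels, the centred $U$-process multiplied by $\sqrt n$ converges weakly in the supremum norm to a tight centred Gaussian process. Each $H_{n,m}$ is a difference of two $U$-processes whose kernels are monotone and right-continuous in $t$, and so form such classes. Joint convergence and the covariances follow from Hoeffding's projection. Hence $(\sqrt n(H_{n,m}-H_m))_{m=3,4}$ has a tight centred Gaussian limit under every law.

Under $H_0$ we have $H_3=H_4=0$, which gives (a). In general $T_n/\sqrt n\to\|H_3\|_\infty+\|H_4\|_\infty$ in probability. By Theorem \ref{thm:char} the limit is positive for the laws in (b), while the critical values are bounded by (a). This proves (b), and the same argument gives the ``if'' part of (c).

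Under $H_0$ the process $Z_3$ is non-degenerate, since $h_3(t,x)\to F(t/2)^2>0$ as $x\to\infty$. So the critical values in (c) eventually exceed some $\delta>0$. Under any solution $H_3=0$, and a tight centred Gaussian law gives positive mass to the open ball of radius $\delta$ about $0$. The power therefore stays bounded away from $1$ as $n\to\infty$.
\end{proof}

\section{Conclusion and open questions}\label{sec:concl}
We have classified the laws for which the median and the midrange of three observations are equally distributed. All of them have exponentially decaying tails, but the rate $-x^{-1}\log\PP(X>x)$ may oscillate. Its upper limit is at most $4/3$ times its lower limit, and the profile equal to $\min(2x-1,2)$ on $[1,2]$ attains this factor. The logistic laws are exactly the solutions for which neither tail oscillates.

Several questions remain. We do not know whether \eqref{eq:4} alone characterises $\mathcal L$. Both of its sides are sums, so the comparison argument of Section \ref{sec:unique} does not apply. We have shown that the densities of solutions are continuous, and it is natural to ask whether they are real analytic. Finally, we have studied neither the finite sample power nor the Bahadur efficiency of $T_n$, and a comparison with the test of \citet{AES} would be of interest.

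\begin{thebibliography}{99}
\bibitem[Allison et~al.(2023)]{AES} Allison, J.~S., Ebner, B. and Smuts, M. (2023). Logistic or not logistic? \textit{Statistica Neerlandica}, doi:10.1111/stan.12292. arXiv:2108.07036.
\bibitem[Arcones and Gin\'e(1993)]{AG} Arcones, M.~A. and Gin\'e, E. (1993). Limit theorems for $U$-processes. \textit{Annals of Probability}, 21, 1494--1542.
\bibitem[Berestycki and Nirenberg(1991)]{BN} Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. \textit{Boletim da Sociedade Brasileira de Matem\'atica}, 22, 1--37.
\bibitem[Durrett and Liggett(1983)]{DL} Durrett, R. and Liggett, T.~M. (1983). Fixed points of the smoothing transformation. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 64, 275--301.
\bibitem[George and Mudholkar(1981)]{GM} George, E.~O. and Mudholkar, G.~S. (1981). A characterization of the logistic distribution by a sample median. \textit{Annals of the Institute of Statistical Mathematics}, 33, 125--129.
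\bibitem[George and Rousseau(1987)]{GR} George, E.~O. and Rousseau, C.~C. (1987). On the logistic midrange. \textit{Annals of the Institute of Statistical Mathematics}, 39, 627--635.
\bibitem[Hu and Lin(2018)]{HL} Hu, C.-Y. and Lin, G.~D. (2018). Characterizations of the logistic and related distributions. arXiv:1803.06620.
\bibitem[Johnson et~al.(1995)]{JKB} Johnson, N.~L., Kotz, S. and Balakrishnan, N. (1995). \textit{Continuous Univariate Distributions}, volume 2, 2nd edition. Wiley.
\bibitem[Kakosyan et~al.(1984)]{KKM} Kakosyan, A.~V., Klebanov, L.~B. and Melamed, J.~A. (1984). \textit{Characterization of Distributions by the Method of Intensively Monotone Operators}. Springer.
\bibitem[Lin and Hu(2008)]{LH} Lin, G.~D. and Hu, C.-Y. (2008). On characterizations of the logistic distribution. \textit{Journal of Statistical Planning and Inference}, 138, 1147--1156.
\bibitem[Milo\v{s}evi\'c and Obradovi\'c(2015)]{MO} Milo\v{s}evi\'c, B. and Obradovi\'c, M. (2015). Two-dimensional Kolmogorov-type goodness-of-fit tests based on characterizations and their asymptotic efficiencies. arXiv:1505.07415.
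\bibitem[Nikitin and Ragozin(2019)]{NR} Nikitin, Ya.~Yu. and Ragozin, I.~A. (2019). Goodness-of-fit tests based on a characterization of logistic distribution. \textit{Vestnik St. Petersburg University, Mathematics}, 52, 169--177.
\end{thebibliography}

\appendix
\section{Regularity of solutions}\label{app:reg}
We prove Lemma \ref{lem:reg}, using only the results that precede it. Let $\lambda=\lambda_{\psi_+}$.

\subsection{Bounded increments}
Put $J(\delta,x)=\sup_{v\le x}(\varphi(v+\delta)-\varphi(v))$. Both $S(2x-Y)$ and $\mathbf 1\{Y\ge0\}$ are non-decreasing in $Y$, so their covariance is non-negative. Hence
\[
G(2x+2\delta)\ge e^{-J(2\delta,2x)}\,\E\big[S(2x-Y)\mathbf 1\{Y\ge0\}\big]\ge e^{-J(2\delta,2x)}\,\PP(Y\ge0)\,G(2x).
\]
By \eqref{eq:G} it follows that $J(\delta,x)\le\frac12J(2\delta,2x)+C$. For $x>0$, \eqref{eq:tails} and Lemma \ref{lem:prof} give $2^{-k}J(2^k\delta,2^kx)\le2\lambda\delta+o(1)$ as $k\to\infty$. Iteration yields $J(\delta,x)\le2\lambda\delta+2C$. In particular $\varphi(x+1)-\varphi(x)$ is bounded on $\R$.

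\subsection{Lipschitz continuity in the tails}
Put $\omega(\delta,x)=\sup_{v\ge x}(\varphi(v+\delta)-\varphi(v))$. Let $0<\delta\le1$, $x\ge1$ and $j=\varphi(x+\delta)-\varphi(x)$. On the one hand,
\[
\PP(x<M\le x+\delta)=\int_{S(x+\delta)}^{S(x)}6u(1-u)\dd u\ge3F(x)S(x)^2(1-e^{-2j}).
\]
On the other hand, suppose that $2x<A+B\le2x+2\delta$ and that $X_1$ is the maximum. Then $X_1\in(v,v+2\delta]$ with $v=\max(x,2x-Y)$. Given $Y$, this has probability at most $S(2x-Y)(1-e^{-\omega(2\delta,v)})$. If $Y\le0.9x$, then $v\ge1.1x$. If $Y>0.9x$ and $X_1+Y>2x$, the event in \eqref{eq:rare} occurs. Therefore
\[
\PP(2x<A+B\le2x+2\delta)\le3G(2x)\big(1-e^{-\omega(2\delta,1.1x)}\big)+Ce^{-\lambda x/20}S(x)^2\omega(2\delta,x).
\]
By \eqref{eq:count}, \eqref{eq:lin} and \eqref{eq:rare}, both $G(2x)/S(x)^2$ and $1/F(x)$ are at most $1+Ce^{-\lambda x/20}$. So \eqref{eq:3} gives
\[
e^{-\omega(2\delta,1.1x)}-e^{-2j}\le Ce^{-\lambda x/20}\omega(2\delta,x).
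\]
The left side is at least $e^{-2j}(2j-\omega(2\delta,1.1x))$, and $j$ is bounded. Taking the supremum over the points to the right of $x$, we obtain
\[
2\omega(\delta,x)\le\omega(2\delta,1.1x)+C_1e^{-\lambda x/20}\omega(2\delta,x).
\]
Choose $x_1\ge1$ such that $1/(1.1x)+2C_1e^{-\lambda x/20}\le1/x$ for $x\ge x_1$. Induction on $k$ shows that
\[
\omega(2^{-k},x)\le\omega(1,x_1)\,2^{-k}(1+1/x),\qquad x\ge x_1,\ k\ge0 .
\]
Hence the monotone function $\varphi$ is Lipschitz on $[x_1,\infty)$.

\subsection{Absolute continuity}
Let $\nu$ be the singular part of $\PP^X$, including atoms. By the previous step and reflection, $\nu$ has compact support. Suppose that $\nu\ne0$, and let $z$ be the largest point of its support. For $0<u<1$, let $N\subset(z-u,z]$ be a Lebesgue null set with $\nu(N)=\nu((z-u,z])>0$. With $c=F(z-1)S(z)>0$,
\[
c\,\nu(N)\le\PP(M\in N)=\PP(A+B\in2N)\le3\,\PP(X_1+X_2\in2N)=3\,(\nu*\nu)(2N)\le6\,\nu(N)\,\nu((z-2u,z]).
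\]
Letting $u\to0$ shows that $z$ is an atom, of mass $p\in(0,1)$, say. There is no atom above $z$, so $\PP(A+B=2z)=p^3<\beta(p)\le\PP(M=z)$. This contradicts \eqref{eq:3}. Thus $X$ has a density $f$, which is bounded outside a compact set.

\subsection{Continuity and positivity of the density}
In terms of densities, \eqref{eq:3} states that for almost every $x$
\begin{equation}\label{eq:dens}
F(x)S(x)f(x)=\int f(a)f(2x-a)\,|F(2x-a)-F(a)|\dd a .
\end{equation}
Hence $f(x)\le C_2+C_2(f*f)(2x)$ almost everywhere. Write $f=f_1+f_2$ with $f_1,f_2\ge0$, $f_1$ bounded and $C_2\|f_2\|_1\le1/2$. The positive operator $\Lambda u(x)=C_2(f_2*u)(2x)$ has norm at most $1/2$ on both $L^1$ and $L^\infty$, and $f\le C_3+\Lambda f$. Iteration gives $f\le2C_3+\Lambda^kf$, where $\Lambda^kf\to0$ in $L^1$. So $f$ is bounded.

The right side of \eqref{eq:dens} is now continuous, and we may take $f$ continuous. The set $\{f>0\}$ is open, and it is dense because the support is $\R$. It therefore meets its reflection about any point $x$ in a non-empty open set, and \eqref{eq:dens} gives $f(x)>0$. Finally, $f/S=\varphi'$ is continuous, and it is bounded on $[x_1,\infty)$. This proves Lemma \ref{lem:reg}.\qed

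\section{The two identities for the logistic law}\label{app:id}
Let $X\sim\mathrm L(0,1)$, so that $f=FS$ and $f-f''=6f^2$. With $c=\cosh x$ we have
\[
f(x-r)f(x+r)=\frac1{4(c+\cosh r)^2},\qquad F(x+r)-F(x-r)=\frac{\sinh r}{c+\cosh r}.
\]
The midrange of $m\ge2$ observations therefore has density
\[
g_m(x)=\binom m2\int_0^\infty\frac{\sinh^{m-2}r}{(c+\cosh r)^m}\dd r .
\]
For $m=3$ this equals $\frac32(c+1)^{-2}=6f(x)^2$, which is the density of $X_{2:3}$. This proves \eqref{eq:3}.

Write $g_2(x)=I(c)$. Integration by parts gives $g_4=2I+cI'$. The function $I_1(c)=\int_0^\infty(c+\cosh r)^{-1}\dd r=x/\sinh x$ satisfies $(c^2-1)I_1'+cI_1=1$, and $I=-I_1'$. Differentiating twice, we get $(c^2-1)I''+5cI'+4I=0$. Hence
\[
g_2''(x)=(c^2-1)I''+cI'=-4(cI'+I),
\]
so that $g_4=g_2-g_2''/4$. The density of $X_{1:4}+X_{4:4}$ is thus $f*f-(f*f)''=f*(6f^2)$, which proves \eqref{eq:4}.

\end{document}
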